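# Optimal Shrinkage of Covariance Matrices in Linear Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nonlinear shrinkage of the sample eigenvalues is the standard way to improve a covariance estimate when no structure is assumed, but it is normally carried out through a full spectral decomposition. We show that this cost can be avoided. Given $n$ observations in dimension $p$ and a tolerance $\varepsilon$, we construct an estimator that can be fitted, and then multiplied by any vector, in $O(np)$ operations, with a constant polynomial in $1/\varepsilon$. Its mean squared error exceeds that of the best eigenvalue shrinkage, chosen with knowledge of the true covariance, by at most $\varepsilon$ times the error of the sample covariance. We assume a moment condition, and that $n$ and the effective rank are large in terms of $\varepsilon$. The ratio $p/n$, the condition number and the spectrum are otherwise arbitrary. The estimator simulates a wave equation on which the observations act as random kicks. We also prove that methods based on matrix-vector products, such as the Nyström and Lanczos methods, need at least order $\sqrt p$ products to give the same guarantee.

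## I. Introduction

Beamformers, denoisers and many other procedures take a covariance matrix as input, and in high dimensions they often use it only through its products with vectors. The sample covariance suits this purpose well. It need never be formed, since a product with it can be computed from the data in $O(np)$ operations.

Two difficulties arise when one wants a better estimate. The first is statistical. Sample eigenvalues are more spread out than the true ones [2], and the best correction is a nonlinear function that depends on the whole unknown spectrum [3], [4]. The second is computational. The standard estimators that attain this correction [5]–[7] begin with a spectral decomposition, which costs order $np\min(n,p)$ by classical algorithms.

Arcolano and Wolfe [1] proposed treating these difficulties together. They observed that the Nyström approximation of the sample covariance costs linear time for fixed rank, shrinks the eigenvalues, and sometimes reduces the error. The amount of shrinkage, however, is a by-product of the approximation. This raises the question of whether *optimal* shrinkage is available at linear cost.

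We show that it is. The proof rests on two facts. First, the optimal correction needs to resolve the singular values of the data only down to a certain noise level, whatever the true spectrum. Second, a randomized wave equation reaches that resolution after $O(n)$ visits to individual observations.

We first state the problem and the main theorem. We then establish the two facts in the reverse order and combine them into an estimator. We finish with an example in which optimal shrinkage removes almost all of the error, while matrix-vector methods remove almost none.

## II. The Shrinkage Problem

The data $X=[x_1\cdots x_n]$ consist of independent copies of a centered vector $x\in\mathbb R^p$ with covariance $\Sigma\ne0$. We assume that for every real matrix $M$,
$$\|x^TMx-\operatorname{tr}(\Sigma M)\|_{L^4}\le\kappa\,\|\Sigma^{1/2}M\Sigma^{1/2}\|_F. \tag{1}$$
This holds for normal data. More generally, it holds when $x$ is a linear image of a vector of independent standardized entries with bounded eighth moments [8, Lemma B.26]. It extends to complex $M$ with $2\kappa$ in place of $\kappa$.

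The letter $C$ denotes constants that depend only on $\kappa$, and $\|M\|$ is the operator norm. We write $\mathrm{MSE}(\widehat\Sigma)=\mathbb E\|\widehat\Sigma-\Sigma\|_F^2$, and define the *noise level* and the *effective rank* by
$$\tau=\frac{\operatorname{tr}\Sigma}{n},\qquad r=\frac{(\operatorname{tr}\Sigma)^2}{\operatorname{tr}\Sigma^2}.$$

### A. The Sample Covariance and the Oracle

Let $S=XX^T/n$ have eigenvalues $\lambda_1,\dots,\lambda_p$. Its error is
$$\mathrm{MSE}(S)=\frac{\mathbb E\|x\|^4-\operatorname{tr}\Sigma^2}{n}\ge(1-1/r)\,n\tau^2. \tag{2}$$

The *oracle* $\Sigma^*$ is the matrix closest to $\Sigma$ in Frobenius norm among all matrices $f(S)$, with $f$ an arbitrary real function. It replaces $\lambda_i$ by
$$d_i=\operatorname{tr}(P_i\Sigma)/\operatorname{rank}P_i,$$
where $P_i$ projects onto the eigenspace of $\lambda_i$. For a simple eigenvalue, $d_i$ is the true variance of the corresponding sample principal component. For every $f$,
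$$\|f(S)-\Sigma\|_F^2=\|f(S)-\Sigma^*\|_F^2+\|\Sigma^*-\Sigma\|_F^2. \tag{3}$$
Thus no rule that only modifies the eigenvalues can beat the oracle on any data set.

### B. Earlier Estimators and Algorithms

Ledoit and Péché [4] found the limit of the oracle when $p/n$ converges and the spectrum of $\Sigma$ is bounded. Ledoit and Wolf [5], [6] attained this limit with feasible estimators, and Lam [7] did so by sample splitting, a device we also use. Rates of convergence under regularity conditions on the spectrum appear in [9], [10].

Linear shrinkage [11] and its polynomial extensions [12] avoid eigenvectors. Section VI shows that no bounded degree suffices for all $n$, $p$ and $\Sigma$.

The closest algorithmic work concerns projection onto principal components without computing them [13], [14]. Jin and Sidford [14] apply a spectral threshold by stochastic solvers, in nearly linear time for a fixed eigenvalue distribution and large $n$. Their bounds contain logarithmic factors and a condition number, and the function to be applied is given in advance.

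### C. Shrinkage in Linear Time

We count operations in exact real arithmetic, with unit cost for square roots and standard random variates.

**Theorem 1 (Optimal shrinkage in linear time).** *There is a randomized algorithm, with inputs $X$, $\kappa$ and $\varepsilon\in(0,1)$, that returns a function $\hat f$ and a representation of a symmetric matrix $\widehat\Sigma$. If $\min(n,r)\ge C\varepsilon^{-C}$, it has the following properties.*

1. *For every $X$, the construction and each later product $\widehat\Sigma\xi$ take at most $C\varepsilon^{-C}np$ operations in expectation.*
2. *The output satisfies*
$$\mathbb E\sum_{i=1}^p(\hat f(\lambda_i)-d_i)^2\le\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\le\varepsilon\,\mathrm{MSE}(S)$$
*and*
$$\mathrm{MSE}(\widehat\Sigma)\le\mathrm{MSE}(\Sigma^*)+\varepsilon\,\mathrm{MSE}(S).$$

For fixed $\varepsilon$, the cost is a constant multiple of the cost of reading the data. The proof is completed in Section V.

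## III. The Kicked Wave Method

Expressing functions of an operator through its wave equation is a classical technique [15]. We use it to define the shrinkage functions that we will compute.

**Definition 1 (Wave filters).** For $L\ge1$ and $\theta=(\beta,\psi)\in\mathbb R\times L^2[0,L]$, let $\|\theta\|^2=\beta^2+\int\psi^2$ and
$$f_\theta(\lambda)=\lambda+\beta\sqrt{n/p}+\int_0^L\psi(t)\sqrt\lambda\,\sin(t\sqrt\lambda)\,dt.$$
For $\nu>0$, the class $\mathcal F_L(\nu)$ consists of the functions $\lambda\mapsto\nu f_\theta(\lambda/\nu)$ with $\|\theta\|^2\le L$.

In this class $\int|\psi|\le L$. The derivative of $\sqrt\lambda\sin(t\sqrt\lambda)$ is at most $t$ in absolute value, so each $f\in\mathcal F_L(\nu)$ is $2L^2$-Lipschitz. For positive semidefinite $A$ and $B$ we obtain
$$\|f(A)-A\|_F\le L\big(\nu\sqrt n+\sqrt{\nu\operatorname{tr}A}\big),\qquad \|f(A)-f(B)\|_F\le2L^2\|A-B\|_F. \tag{4}$$
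The second bound follows by expanding both differences between an eigenbasis of $A$ and one of $B$. The substitution $(\beta,\psi)\mapsto(c\beta,c\psi(\sqrt c\,\cdot))$, with $c=\nu/\nu'$, also gives
$$\mathcal F_L(\nu)\subseteq\mathcal F_{4L}(\nu')\quad\text{if }1/2\le\nu/\nu'\le2. \tag{5}$$

To apply a wave filter, we simulate $\ddot u=-Su$ with the force replaced by random rank-one impulses. Related randomizations are used in quantum simulation [16] and in Hamiltonian Monte Carlo [17].

**Definition 2 (Kicked wave).** Let $S=\sum_ka_ka_k^T$ and $\gamma>0$. Give each index $k$ an independent Poisson clock of rate $\|a_k\|^2/\gamma$. Start from $(u,v)=(\xi,0)$, and let $\dot u=v$ and $\dot v=0$ between rings. When clock $k$ rings, set
$$v\leftarrow v-\gamma\,a_k(a_k^Tu)/\|a_k\|^2.$$
Given the clocks, the motion is linear in $\xi$. Define the random matrix $W(t)$ by $v(t)=-W(t)\xi$.

**Theorem 2 (Mean and variance of the kicked wave).** *For all $t\ge0$, we have $\mathbb EW(t)=S^{1/2}\sin(tS^{1/2})$, and*
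$$\mathbb E\|W(t)\|_F^2\le e^{\gamma t}\operatorname{tr}S,\qquad \mathbb E\|W(t)-\mathbb EW(t)\|_F^2\le(e^{\gamma t}-1)\operatorname{tr}S.$$

*Proof:* After $N$ rings, the state has norm at most $e^t(1+\gamma)^N\|\xi\|$. Hence all moments are finite and we may differentiate expectations. The means satisfy $\frac d{dt}\mathbb Eu=\mathbb Ev$ and $\frac d{dt}\mathbb Ev=-S\,\mathbb Eu$, which gives the first claim.

Let $H(u,v)=u^TSu+\|v\|^2$. Free motion contributes $2u^TSv$ to the drift of $H$, and the kicks contribute $-2v^TSu+\gamma u^TSu$. Therefore
$$\tfrac d{dt}\mathbb EH=\gamma\,\mathbb E\,u^TSu\le\gamma\,\mathbb EH,\qquad\text{so}\qquad \mathbb EH\le e^{\gamma t}\xi^TS\xi.$$
The mean motion conserves $H$, and $H$ is a positive semidefinite quadratic form. It follows that
$$\mathbb E\|v-\mathbb Ev\|^2\le\mathbb EH-H(\mathbb Eu,\mathbb Ev)\le(e^{\gamma t}-1)\xi^TS\xi.$$
Summing over an orthonormal basis of vectors $\xi$ proves both bounds. $\square$

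**Corollary 1 (Fast application of a wave filter).** *Let $\|\theta\|^2\le L$ and $\gamma\le1/L$, and put*
$$F_\theta=S+\beta\sqrt{n/p}\,I+\int_0^L\psi(t)W(t)\,dt.$$
*Then $\mathbb EF_\theta=f_\theta(S)$ and $\mathbb E\|F_\theta-f_\theta(S)\|_F^2\le2\gamma L^3\operatorname{tr}S$. If $S$ has at most $n$ terms and $\psi$ is a step function with $N$ pieces, a product with $F_\theta$ or $F_\theta^T$ takes $O(np+N+pL\operatorname{tr}S/\gamma)$ operations in expectation.*

*Proof:* The moment statements follow from Theorem 2 and Minkowski's inequality. The expected number of rings is $L\operatorname{tr}S/\gamma$. They can be generated in order at constant cost each, using exponential gaps and an alias table for the indices.

Since $v$ is constant between rings, we need only the integral of $\psi$ over each gap. These integrals are found by merging two sorted lists. The product is then a composition of linear updates of $u$, $v$ and an accumulator, each costing $O(p)$. Applying the transposed updates in reverse order gives the product with $F_\theta^T$. $\square$

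Neither the variance nor the cost involves $\|S\|$, which is why Theorem 1 contains no condition number.

## IV. Approximating the Oracle by a Wave Filter

We now show that a bounded value of $L$ suffices for all spectra and all ratios $p/n$.

**Theorem 3 (The oracle is nearly a wave filter).** *There is a constant $C_1\ge1$, depending only on $\kappa$, such that if $\varepsilon\in(0,1)$, $L=C_1\varepsilon^{-5}$ and $\min(n,r)\ge C\varepsilon^{-C}$, then*
$$\mathbb E\inf_{f\in\mathcal F_L(\tau)}\|f(S)-\Sigma^*\|_F^2\le\varepsilon\,n\tau^2.$$

The proof uses the leave-one-out method [4], [8]. As in [9], [18], it controls eigenvector overlaps through traces containing two resolvents. In place of a local law, we use an algebraic identity for such a trace together with a subharmonicity argument.

Throughout this section we scale the data so that $\operatorname{tr}\Sigma=n$. Put
$$\delta=r^{-1/2},\qquad a_k=x_k/\sqrt n,\qquad \sigma_i=\sqrt{\lambda_i},\qquad \Delta=S-\Sigma=\sum_k(a_ka_k^T-\Sigma/n).$$
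Then $\|\Sigma\|\le\|\Sigma\|_F=n\delta$. From (1), and by expanding the fourth moment of a sum of independent centered terms,
$$\mathbb E\|a_k\|^8\le C,\qquad\mathbb E(\operatorname{tr}S)^4\le Cn^4,\qquad\mathbb E\|\Delta\|_F^4\le Cn^2. \tag{6}$$

### A. Resolvent Identities

For nonreal $w=s+iy$, let $z=w^2$, $G=(S-z)^{-1}$ and $R=wG$. The eigenvalues of $R$ and of $S^{1/2}G$ are $\frac12[(\sigma_i-w)^{-1}\mp(\sigma_i+w)^{-1}]$. Thus, for $y>0$,
$$\|R\|\le1/y,\qquad\|S^{1/2}G\|\le1/y,\qquad\int_{\mathbb R}R^*R\,ds\preceq(\pi/y)I. \tag{7}$$

Define the deterministic functions
$$m=\tfrac1n\mathbb E\operatorname{tr}(\Sigma R),\qquad b=m/w,\qquad\omega=1+b.$$
The function $m$ is the Stieltjes transform of a probability measure. For $y>0$, it follows that $\operatorname{Im}m>0$, $|m|\le1/y$, $\int\operatorname{Im}m\,ds=\pi$ and $\int|m|^2ds\le\pi/y$. In particular, $|\omega|$ and $|1/\omega|$ are at most $1+y^{-2}$.

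Fix $h\in(0,1]$, and let $\lesssim$ denote inequality up to a factor $Ch^{-C}$. A prime on a function of $w$ denotes evaluation at $w'$, where $w'$ is either $w$ or $\bar w$.

**Lemma 1 (One and two resolvents).** *Let $h/2\le y\le3h/2$.*

*(a) For a fixed complex matrix $M$, let $e_M(w)=\frac wn\mathbb E\operatorname{tr}[M(S-\Sigma/\omega)R]$. Then $\int|e_M|\,ds\lesssim\delta\|M\|$. On the line $y=h$, we also have $\sup_s|e_M|+\int|\partial_we_M|\,ds\lesssim\delta\|M\|$.*

*(b) We have*
$$\int\Big|\frac{\omega\omega'}n\mathbb E\operatorname{tr}(SR\Delta R')-\frac1n\mathbb E\operatorname{tr}(\Sigma R\Delta R')-mm'\Big|\,ds\lesssim\delta.$$

*Proof:* Let $a=a_1$. Let $S_-$ and $\Delta_-$ be the sums defining $S$ and $\Delta$ without their first terms, and define $R_-$ from $S_-$. Put $g=R_-a$, $\mu=a^Tg$ and $q=w/(w+\mu)$. The Sherman–Morrison formula and the definition of $\omega$ give
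$$R=R_--\frac qw\,gg^T,\qquad Ra=qg,\qquad q-\frac1\omega=\frac{q(m-\mu)}{w\omega}. \tag{8}$$
Since $q=1-a^TGa$ and $aa^T\preceq S$, (7) shows that $|q|\lesssim1+\|a\|$. It also shows that $\int\|g\|^2ds\lesssim\|a\|^2$.

Next, set
$$Z=1+\frac{\operatorname{tr}S_-+\|\Delta_-\|_F^2}n,\qquad N=\frac{\|R_-\Sigma R_-\|_F}{|w|\sqrt n}.$$
As in (6), $\mathbb EZ^2\le C$. Writing $\Sigma=\frac n{n-1}(S_--\Delta_-)$ gives $\sqrt n\,N\lesssim\|R_-S_-^{1/2}\|_F+\|R_-\Delta_-\|_F$. Hence $\int N^2ds\lesssim Z$.

If $M$ is a function of the other observations, then conditionally on them,
$$\|g^TMg'\|_{L^4}\le C\|M\|_F\,|w|N/\sqrt n. \tag{9}$$
Indeed, $R_-$ and $R_-^*$ differ by a commuting unitary factor. So the mean of this quadratic form and its fluctuation bound (1) are both at most $C\|M\|_F\|R_-\Sigma R_-\|_F/n$.

We first show that $\mu$ concentrates. Let $\zeta=\operatorname{tr}[\Sigma(R_--R)]/n=q\,g^T\Sigma g/(nw)$. By (9), $\mathbb E|\zeta|^2\lesssim\delta^2\,\mathbb EN^2/n$. By the Efron–Stein inequality, the variance of $\operatorname{tr}(\Sigma R)/n$ is at most $n\mathbb E|\zeta|^2$. Given $S_-$, the variable $\mu$ has mean $\operatorname{tr}(\Sigma R_-)/n$ and variance at most $C\|R_-\Sigma\|_F^2/n^2$. Integrating these three bounds yields
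$$\int\mathbb E|\mu-m|^2\,ds\lesssim\delta^2. \tag{10}$$

For (a), exchangeability gives $\mathbb E\operatorname{tr}(MSR)/n=\mathbb E\,q\,g^TMa$, and independence gives $\mathbb E\,g^TMa=\mathbb E\operatorname{tr}(M\Sigma R_-)/n$. By (8),
$$e_M=\omega^{-1}\,\mathbb E\big[q(m-\mu)\,g^TMa+q\,g^TM\Sigma g/n\big].$$
The integral bound follows from (10) and Cauchy–Schwarz for the first term, and from $\|\Sigma\|\le n\delta$ for the second. Since $e_M$ is analytic, the other two bounds follow from the mean value property and Cauchy's formula on discs of radius $h/2$.

For (b), write $\approx$ when two functions of $s$ differ by $\lesssim\delta$ in $L^1(ds)$. With $Y=g^T\Delta_-g'$, exchangeability gives
$$\tfrac1n\mathbb E\operatorname{tr}(SR\Delta R')=\mathbb E\,qq'\big(Y+\mu\mu'-g^T\Sigma g'/n\big).$$
We treat the three terms in reverse order.

- Since $|g^T\Sigma g'|/n\le\delta\|g\|^2$, the last term is $\approx0$.
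- We have $q\mu-m/\omega=q(\mu-m)/\omega$. Hence $|qq'\mu\mu'-mm'/(\omega\omega')|\lesssim|\mu-m|(1+\|a\|)^2(|\mu|+|m|)$. By (6), (10) and Cauchy–Schwarz, $\mathbb E\,qq'\mu\mu'\approx mm'/(\omega\omega')$.
- By (8), $|qq'-1/(\omega\omega')|\lesssim(1+\|a\|)^2|\mu-m|/|w|$. By (9), $\int\mathbb E(1+\|a\|)^4|Y/w|^2ds\lesssim\mathbb EZ^2$. Thus (10) gives $\mathbb E\,qq'Y\approx\mathbb EY/(\omega\omega')$.

It remains to compare $\mathbb EY=\mathbb E\operatorname{tr}(\Sigma R_-\Delta_-R_-')/n$ with $\mathbb E\operatorname{tr}(\Sigma R\Delta R')/n$. By (8), the second normalized trace minus the first equals
$$\frac{qq'g^T\Sigma g'}n-\frac{\operatorname{tr}(\Sigma R\Sigma R')}{n^2}-\frac{q\,g^T\Delta_-R_-'\Sigma g}{nw}-\frac{q'g'^T\Sigma R_-\Delta_-g'}{nw'}+\frac{qq'\,Y\,g^T\Sigma g'}{nww'}.$$
The first term was treated above. The second has absolute integral $\lesssim\delta^2$ by (7). By (9), the third and fourth have conditional absolute means $\lesssim\delta N\|R_-\Delta_-\|_F/\sqrt n$, whose integral is $\lesssim\delta Z$. Applying (9) twice bounds the conditional absolute mean of the fifth by $\lesssim\delta\sqrt Z\,N^2$, whose integral is $\lesssim\delta Z^{3/2}$. Taking expectations proves (b). $\square$

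### B. Bounds That Hold for Every Spectrum

**Lemma 2 (Size of $m$).** *If $\delta\le h^C/C$, then $|m(w)|\le5(1+1/|w|)$ whenever $y\ge h$.*

*Proof:* First let $y=h$. Put $F=w+m$ and $k(t)=(t/F-w)^{-1}$, so that $|k(t)|\le1/h$ for $t\ge0$. Let $\Pi$ be the probability measure that gives mass $t/n$ to each eigenvalue $t$ of $\Sigma$, counted with multiplicity.

Take $M=\Sigma(\Sigma/\omega-z)^{-1}$. The eigenvalues of $wM$ are $tk(t)=F(1+wk(t))$, so $\|M\|\lesssim|w|$. Since $SR=wI+zR$, we have $e_M/w=\int k\,d\Pi-m$. By Lemma 1(a), this has modulus at most $h$. Consequently,
$$\operatorname{Im}F\ge\operatorname{Im}\int k\,d\Pi\ge\frac{\operatorname{Im}F}{|F|^2}\int t|k|^2\,d\Pi,$$
and so $\int t|k|^2d\Pi\le|F|^2$.

Let $U^2=\int|k|^2d\Pi$, so that $|m|\le U+h$. Integrating $|w||k|^2\le t|k|^2/|F|+|k|$ gives
$$|w|U^2\le|F|+U\le2|w|+2U.$$
Hence $U\le\sqrt2+2/|w|$ and $|m|\le3+2/|w|$. The function $wm(w)/(w+i)$ is bounded and analytic on $y\ge h$, and has modulus at most $5$ on the boundary. The Phragmén–Lindelöf principle completes the proof. $\square$

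The eigenvalues near zero need separate treatment. For $\ell\in(0,1]$, let
$$n_0=\#\{i:0<\sigma_i<3\ell\},\qquad t_0=\sum_{i:\,\sigma_i<3\ell}d_i.$$
The sum $t_0$ includes the null space of $S$, while the count $n_0$ does not.

**Lemma 3 (Small eigenvalues).** *If $\delta\le\ell^C/C$, then $\mathbb E\min(n_0,t_0)\le C\ell n$. Moreover, $\Sigma\preceq C(S+I)$ with probability at least $1-e^{-n/C}$.*

*Proof:* Apply Lemma 1(a) with $h=\ell$, $M=I$ and $w=i\ell$. Here $b>0$, and we obtain $1-\mathbb E\operatorname{tr}(SG)/n\le(1+b)^{-1}+\ell$. Since $S$ has at most $n$ nonzero eigenvalues, the left side is at least $\mathbb En_0/(10n)$. Also, $b\ge\mathbb Et_0/(10\ell^2n)$. If $b\ge1/\ell$, the first inequality gives $\mathbb En_0\le20\ell n$. Otherwise, the second gives $\mathbb Et_0\le10\ell n$.

For the last claim we use Mendelson's small-ball inequality [19], in the form of [20, Proposition 5.1]. For a set $E\subset\mathbb R^p$ and $c,t>0$, it states that with probability at least $1-e^{-t^2/2}$,
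$$\inf_{u\in E}\|X^Tu\|\ge c\sqrt n\inf_{u\in E}\mathbb P(|x^Tu|\ge2c)-2\,\mathbb E\sup_{u\in E}\frac1{\sqrt n}\sum_k\epsilon_kx_k^Tu-ct,$$
where the $\epsilon_k$ are independent random signs.

By (1) and the Paley–Zygmund inequality, there is $c_0=c_0(\kappa)>0$ such that $\mathbb P(|x^Tu|\ge1/2)\ge c_0$ whenever $u^T\Sigma u=1$. Take $E=\{u:u^T\Sigma u=1,\ \|u\|\le c_0/32\}$, $c=1/4$ and $t=c_0\sqrt n/2$. The expected supremum is at most $c_0\sqrt n/32$, so $u^TSu\ge(c_0/16)^2$ on $E$. Hence $u^T(S+I)u\ge(c_0/32)^2$ for every $u$ with $u^T\Sigma u=1$. $\square$

### C. Local Behavior of the Oracle

From now on let $h=\ell^4$. Choose a smooth function $\chi:\mathbb R\to[0,1]$ that vanishes for $s\le2\ell$, equals one for $s\ge3\ell$, and satisfies $|\partial_s^j\chi|\le C\ell^{-j}$ for $j=1,2$. At $w=s+ih$, define
$$\rho(s)=|\omega|^2,\qquad K_i(s)=s\operatorname{Im}\frac1{\lambda_i-z}=\frac{2s^2h}{((\sigma_i-s)^2+h^2)((\sigma_i+s)^2+h^2)}.$$
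The next lemma says that $d_i$ is close to $\rho(s)\lambda_i$, on average, when $\sigma_i$ is within about $h$ of $s$.

**Lemma 4 (Local proportionality).** *If $\delta\le h^C/C$, then*
$$\frac hn\,\mathbb E\sum_i\int\chi(s)K_i(s)^2\big(d_i-\rho(s)\lambda_i\big)^2\,ds\le C\ell.$$

*Proof:* Define
$$\Psi(w,w')=\tfrac1n\mathbb E\operatorname{tr}[(\Sigma-\rho S)G(\Sigma-\rho S)G'],\qquad D(s)=\tfrac{s^2}2\operatorname{Re}[\Psi(w,\bar w)-\Psi(w,w)].$$
In an eigenbasis of $S$, we have $D=\frac1n\mathbb E\sum_{i,j}K_iK_j(\Sigma-\rho S)_{ij}^2$. Dropping the terms with $i\ne j$ and averaging within each eigenspace gives
$$D\ge\tfrac1n\mathbb E\sum_iK_i^2(d_i-\rho\lambda_i)^2.$$
It therefore suffices to prove that $\int\chi D\,ds\le C\ell^{-3}$.

We first compute $D$. For a function $A$ of $w$, let $[A]=(A(w)-A(w'))/(z-z')$, interpreted as $dA/dz$ when $w'=w$. Then $SGG'=[zG]$. Take
$$A=\tfrac zn\mathbb E\operatorname{tr}(\Delta G)=-zb^2/\omega+e_I.$$
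Let $\simeq$ mean that the difference of the two sides, multiplied by $s^2$, has absolute integral $\lesssim\delta$ over $s\ge h$. Dividing Lemma 1(b) by $ww'$ gives
$$\tfrac1n\mathbb E\operatorname{tr}(\Delta G\Delta G')\simeq bb'+(1-\omega\omega')[A].$$
Since $\rho S-\Sigma=\Delta+(\rho-1)S$ and $\frac zn\mathbb E\operatorname{tr}(SG)=A+zb$, it follows that
$$\Psi\simeq bb'+(\rho^2-\omega\omega')[A]+(\rho-1)^2[zb].$$
For $s\ge h$, we have $|\rho^2-\omega\omega'|\lesssim1/|w|$ and $|w|\,|[e_I]|\lesssim|e_I|+|\partial_we_I|$. Lemma 1(a) therefore lets us discard $e_I$, and
$$\Psi\simeq\Psi_0:=bb'-(\rho^2-\omega\omega')[zb^2/\omega]+(\rho-1)^2[zb].$$

Put $B=\operatorname{Im}b$. The identities $\rho/\omega=\bar\omega$ and $\rho-1-b\bar\omega=\bar b$ give
$$\Psi_0(w,\bar w)=|b\bar\omega|^2.$$
The identities $d(b^2/\omega)=(1-\omega^{-2})\,db$ and $(\rho-1)^2=|\omega^2-1|^2-4B^2$ give
$$\Psi_0(w,w)=(b\bar\omega)^2-4B^2\big(b+z\,db/dz\big).$$
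Now $\operatorname{Im}(b\bar\omega)=B$, and the Cauchy–Riemann equations give $2\operatorname{Re}(z\,db/dz)=s\partial_yB-y\partial_sB$. With $V=sB$, we conclude that
$$D=V^2(1+2\operatorname{Re}b)-hs^2B^2\partial_sB+V^2\partial_yV, \tag{11}$$
up to an error whose absolute integral over $s\ge h$ is $\lesssim\delta$. By the assumption on $\delta$, that integral is at most one.

We now integrate (11) against $\chi$. For $s>0$,
$$0\preceq s\operatorname{Im}G=2s^2y\,G^*G\preceq2y(S+|w|^2)G^*G=2\operatorname{Im}R.$$
Hence $0\le V\le2\operatorname{Im}m$ and $\int_0^\infty V\,ds\le2\pi$. For $s\ge\ell$ and $y\ge h$, Lemma 2 gives $V\le|m|\le C\min(1/\ell,1/y)$ and $|b|\le C/\ell^2$. In particular,
$$\int_\ell^\infty\frac{V^3}{s^2}\,ds\le C\ell^{-2}\min(1/\ell,1/y)^2. \tag{12}$$

The first term of (11) thus contributes at most $C\ell^{-3}$. After integration by parts, the second contributes $\frac h3\int\partial_s(\chi s^2)B^3ds$. By (12), this is at most $Ch\ell^{-4}=C$.

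The third term contributes $\frac13\partial_yT(h)$, where $T(y)=\int\chi V^3ds$. We need only an upper bound for it. Since $B$ is harmonic, $\nabla^2V=2(\partial_sV-V/s)/s$. Therefore
$$\nabla^2(V^3)\ge6V\Big((\partial_sV)^2+\frac Vs\,\partial_sV-\frac{V^2}{s^2}\Big)\ge-\frac{15}2\frac{V^3}{s^2}.$$
Integrating by parts twice in $s$ and using (12), we get
$$\partial_y^2T=\int\chi\nabla^2(V^3)\,ds-\int(\partial_s^2\chi)V^3ds\ge-C\ell^{-2}\min(1/\ell,1/y)^2.$$
These operations are justified because $V\le2\operatorname{Im}m$ and the derivatives of $V$ of order $j\le2$ are $O(y^{-1-j})$. The same bounds show that $\partial_yT\to0$ as $y\to\infty$. Hence
$$\partial_yT(h)=-\int_h^\infty\partial_y^2T\,dy\le C\ell^{-3}.\qquad\square$$

### D. Construction of the Filter

*Proof of Theorem 3:* Let $\phi_0(s)=\chi(s)\,s\,(\rho(s)-1)$ for $s\ge0$, and extend it to an odd function. For $s\ge0$ we have $|\phi_0|\le\chi|m|(2+|b|)$. Lemma 2 and the bound $\int|m|^2ds\le\pi/h$ give
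$$\sup|\phi_0|\le C\ell^{-3},\qquad\int\phi_0^2\le C\int_\ell^1s^{-6}ds+C/h\le C\ell^{-5}.$$

Let $J_h$ be the probability density proportional to $(\sin(s/4h)/s)^4$. Its Fourier transform is supported in $[-1/h,1/h]$, and
$$J_h(s)\le\frac{Ch^3}{(s^2+h^2)^2},\qquad\int|s|J_h(s)\,ds\le Ch.$$
The convolution $\phi=J_h*\phi_0$ is odd. By Plancherel's theorem,
$$\phi(\sigma)=\int_0^{1/h}\psi_1(t)\sin(t\sigma)\,dt,\qquad\int\psi_1^2\le C\ell^{-5}. \tag{13}$$

Fix $i$ with $\sigma_i>0$, and omit the index. We claim that for all real $s$,
$$|\chi(\sigma)(d-\lambda)-\sigma\phi_0(s)|\le\mathbf 1_{s\ge\sigma/2}\,\chi(s)|d-\rho(s)\lambda|+C|\sigma-s|\Big(\frac{|d-\lambda|}\ell+\frac1{\ell^3}\Big). \tag{14}$$
For $s\ge\sigma/2$, the expression inside the absolute value on the left equals
$$\chi(s)(d-\rho\lambda)+(\chi(\sigma)-\chi(s))(d-\lambda)+(\sigma/s)(\sigma-s)\phi_0(s).$$
For $s<\sigma/2$, it vanishes unless $|\sigma-s|\ge\max(\sigma/2,\ell)$. In both cases (14) follows.

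When $s\ge\max(\sigma/2,h)$, we have $J_h(\sigma-s)\le ChK_i(s)^2$. Average (14) against $J_h(\sigma-s)$, square, and apply Jensen's inequality. Then sum over the at most $n$ nonzero eigenvalues. Lemma 4 and the bound $\sum_i(d_i-\lambda_i)^2\le\|\Delta\|_F^2$ yield
$$\mathbb E\sum_{\sigma_i>0}\big(\chi(\sigma_i)(d_i-\lambda_i)-\sigma_i\phi(\sigma_i)\big)^2\le C\ell n. \tag{15}$$

It remains to handle the small eigenvalues. Work on the event $\Sigma\preceq C(S+I)$, where $d_i\le C$ for all $\sigma_i<3\ell$. Let $p_0$ be the dimension of the null space of $S$, and let $d_0$ be the oracle value on it. Set $\beta_0=d_0$ if $p_0\ge\max(n_0,1)$, and $\beta_0=0$ otherwise. Define
$$f(\sigma^2)=\sigma^2+\sigma\phi(\sigma)+\beta_0\,\frac{\sin(\sigma/h)}{\sigma/h}.$$

Apart from (15), the squared error $\|f(S)-\Sigma^*\|_F^2$ has three sources.

- The terms $(1-\chi(\sigma_i))(d_i-\lambda_i)$ with $\sigma_i>0$ contribute at most $C\min(n_0,t_0)+C\ell^4n$.
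- On the nonzero eigenvalues, the last term of $f$ contributes at most $\beta_0^2(n_0+\ell^2n)\le C\min(n_0,t_0)+C\ell^2n$. Here we used $\beta_0n_0\le d_0p_0\le t_0$.
- The null space contributes only if $p_0<n_0$. In that case it contributes $d_0^2p_0\le C\min(n_0,t_0)$.

Off this event, take $f(\lambda)=\lambda$. By (6) and Lemma 3, the expected error there is at most $Cne^{-n/C}$. For $n\ge1/\ell$, the total expected error is therefore at most $C\ell n$.

Finally, we check that $f$ is a wave filter. We have
$$\frac{\sin(\sigma/h)}{\sigma/h}=1-\int_0^{1/h}(1-ht)\,\sigma\sin(t\sigma)\,dt,$$
and $\beta_0^2p\le\beta_0^2(n+p_0)\le Cn$ because $d_0p_0\le\operatorname{tr}\Sigma$. Together with (13), this shows that $f\in\mathcal F_L(1)$ for $L\ge C\ell^{-5}$. Taking $\ell=\varepsilon/C$ proves the theorem. $\square$

## V. The Wave Covariance Estimator

The filter of Theorem 3 depends on $\Sigma$. We learn a substitute by stochastic gradient descent on a validation loss, computing each gradient with kicked waves.

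**Definition 3 (Wave covariance estimator).** Given $\varepsilon\in(0,1)$, set
$$L=4C_1\varepsilon^{-5},\qquad\alpha=\varepsilon^2/L^6,\qquad J=\lceil L^2/(\varepsilon^2\alpha)\rceil,\qquad\eta=\varepsilon\alpha/(Ln).$$
If $S=0$, return $\widehat\Sigma=0$ and $\hat f(\lambda)=\lambda$. Otherwise proceed as follows.

1. Let $\hat\tau=\operatorname{tr}S/n$, and divide the data by $\sqrt{\hat\tau}$.
2. Let $S_2$ be the sample covariance of the last $\lceil\alpha n\rceil$ observations, and $S_1$ that of the others. Neither matrix is formed.
3. Start from $\theta_1=0$. For $j=1,\dots,J$, draw $\xi\sim\mathcal N(0,I)$ and two independent kicked waves $W,\widetilde W$ for $S_1$, with $\gamma=1/L$. With $F_{\theta_j}$ built from $S_1$ and $W$, compute
$$e=(F_{\theta_j}-S_2)\xi,\qquad\Gamma_j=2\big(\sqrt{n/p}\;e^T\xi,\ \ t\mapsto e^T\widetilde W(t)\xi\big).$$
Let $\theta_{j+1}$ be the projection of $\theta_j-\eta\Gamma_j$ onto the ball $\|\theta\|^2\le L$.
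4. Let $\hat\theta$ be the average of $\theta_1,\dots,\theta_J$. Build $F_{\hat\theta}$ from the full rescaled sample, using a fresh kicked wave with $\gamma=\varepsilon/L^3$, and store its clocks. Return
$$\hat f(\lambda)=\hat\tau f_{\hat\theta}(\lambda/\hat\tau),\qquad\widehat\Sigma=\hat\tau\,(F_{\hat\theta}+F_{\hat\theta}^T)/2.$$

### A. Cost and Error

*Proof of Theorem 1:* After rescaling, $\operatorname{tr}S=n$ and $\operatorname{tr}S_1\le2n$. Each wave in step 3 therefore has at most $2L^2n$ rings in expectation. Every iterate is a step function with $O(JL^2n)$ pieces in expectation. By Corollary 1, step 3 costs $O(JL^2np+J^2L^2n)$. The last wave has $L^4n/\varepsilon$ rings in expectation. Once the integrals of the filter over its gaps are stored, each product with $\widehat\Sigma$ costs $O(L^4np/\varepsilon)$. This proves the first claim.

For the error, we may assume $\tau=1$, and we work in the original units unless stated otherwise. We will bound the excess error by $C\varepsilon n$. In view of (2), running the algorithm with $\varepsilon/C$ then gives the theorem.

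Let $\mathcal E$ be the event $1/2\le\hat\tau\le2$. By (1) and Chebyshev's inequality, $\mathbb P(\mathcal E^c)\le C\delta^2$. By (4), we always have $\|\hat f(S)-\Sigma^*\|_F\le2L\hat\tau\sqrt n+\|\Delta\|_F$. Using (6) and Cauchy–Schwarz, the contribution of $\mathcal E^c$ to $\mathbb E\|\hat f(S)-\Sigma^*\|_F^2$ is at most $CL^2\delta n\le\varepsilon n$. On $\mathcal E$, (5) gives
$$\mathcal F_{L/4}(1)\subseteq\mathcal F_L(\hat\tau)\subseteq\mathcal F_{4L}(1). \tag{16}$$

We first show that $\hat f$ nearly minimizes $Q(f)=\|f(S_1)-S_2\|_F^2$ over $\mathcal F_L(\hat\tau)$. Condition on $X$ and use the rescaled units. The function $\theta\mapsto Q(f_\theta)$ is convex. By Theorem 2 and the independence of $\xi$, $W$ and $\widetilde W$, the vector $\Gamma_j$ is an unbiased estimate of its gradient at $\theta_j$.

For positive semidefinite $A$ and $B$, we have $\mathbb E(\xi^TA\xi)(\xi^TB\xi)\le3\operatorname{tr}A\operatorname{tr}B$. Hence
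$$\mathbb E\|\Gamma_j\|^2\le12\Big(n+\int_0^L\mathbb E\|\widetilde W(t)\|_F^2dt\Big)\mathbb E\|F_{\theta_j}-S_2\|_F^2\le CLn\big(\|S_1-S_2\|_F^2+L^2n\big).$$
For any $\theta$ in the ball,
$$\|\theta_{j+1}-\theta\|^2\le\|\theta_j-\theta\|^2-2\eta\langle\Gamma_j,\theta_j-\theta\rangle+\eta^2\|\Gamma_j\|^2.$$
Summing over $j$ and using convexity bounds the expected optimization error by
$$\frac L{2\eta J}+C\eta Ln\big(\|S_1-S_2\|_F^2+L^2n\big).$$
On $\mathcal E$, returning to the original units changes only the constants. Since $\mathbb E\|S_1-S_2\|_F^2\le Cn/\alpha$, we obtain
$$\mathbb E\,\mathbf 1_{\mathcal E}\Big(Q(\hat f)-\inf_{\mathcal F_L(\hat\tau)}Q\Big)\le C\varepsilon n. \tag{17}$$

Next we compare $Q$ with the true loss. Let $\Delta_2=S_2-\Sigma$. Up to a term that does not depend on $f$,
$$Q(f)=\|f(S_1)-\Sigma\|_F^2-2\langle f(S_1)-S_1,\Delta_2\rangle.$$
For a fixed matrix $M$, (1) gives $\mathbb E\langle M,\Delta_2\rangle^2\le C\delta^2n\|M\|_F^2/\alpha$. Apply this conditionally on $S_1$, with $M=\sqrt{n/p}\,I$ and with $M=S_1^{1/2}\sin(tS_1^{1/2})$. Cauchy–Schwarz in $\theta$ then gives
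$$\mathbb E\sup_{f\in\mathcal F_{4L}(1)}|\langle f(S_1)-S_1,\Delta_2\rangle|\le CL\delta n/\sqrt\alpha\le\varepsilon n. \tag{18}$$
Also, $S-S_1=(\lceil\alpha n\rceil/n)(S_2-S_1)$, so $\mathbb E\|S-S_1\|_F^2\le C\alpha n$. Both parts of (4) now give
$$\mathbb E\sup_{f\in\mathcal F_{4L}(1)}\Big|\|f(S)-\Sigma\|_F^2-\|f(S_1)-\Sigma\|_F^2\Big|\le CL^3\sqrt\alpha\,n=C\varepsilon n. \tag{19}$$

By (3), (18) and (19), the quantities $Q(f)$ and $\|f(S)-\Sigma^*\|_F^2$ differ by a term free of $f$, plus an error whose expected supremum is at most $C\varepsilon n$. Combining this with (16), (17) and Theorem 3 yields
$$\mathbb E\|\hat f(S)-\Sigma^*\|_F^2\le C\varepsilon n.$$

Finally, given $X$ and $\hat f$, Corollary 1 shows that $\widehat\Sigma$ has mean $\hat f(S)$ and total variance at most $2\varepsilon n\hat\tau^2$. Hence
$$\mathbb E\|\hat f(S)-\Sigma^*\|_F^2\le\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2\le C\varepsilon n.$$
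The same conditional unbiasedness, together with (3), gives $\mathrm{MSE}(\widehat\Sigma)=\mathrm{MSE}(\Sigma^*)+\mathbb E\|\widehat\Sigma-\Sigma^*\|_F^2$. $\square$

### B. Discussion of the Guarantee

Up to a multiple of the identity, $\widehat\Sigma$ has the form $XMX^T/n$. This is the form of the Nyström estimator in [1], with the projection used there replaced by a matrix $M$ generated by the kicks. Besides $X$, the representation stores $O(n)$ numbers in expectation for fixed $\varepsilon$. A user who has computed some sample principal components can also evaluate $\hat f$ at their eigenvalues to estimate their true variances, without finding the rest of the spectrum.

Some condition on the effective rank is necessary. When $p=1$, for example, the oracle has zero error and no estimator can approach it in the sense of Theorem 1.

The result has three limitations. It concerns Frobenius loss only. The matrix $\widehat\Sigma$ need not be positive semidefinite, although its negative part has Frobenius norm at most $\|\widehat\Sigma-\Sigma^*\|_F$. Finally, the powers of $1/\varepsilon$ are large: the proof gives $\varepsilon^{-21}$ for a product, and more for fitting. Theorem 1 establishes the dependence on $n$ and $p$, and we make no claim about practical speed with these parameter choices.

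## VI. Example: Where Matrix-Vector Methods Fail

The kicked wave uses individual observations. We now show that a bounded number of products with $S$ could not replace them.

A *$k$-query algorithm* receives a vector $\xi$, makes $k$ adaptively chosen products with $S$, and outputs an estimate $y$ of $\Sigma\xi$. It may use randomness and unlimited arithmetic. This class includes $k$ steps of the Lanczos method and the Nyström estimator on $k$ randomly chosen coordinates. If $y=\widehat\Sigma\xi$ for a standard normal $\xi$ independent of $(\widehat\Sigma,\Sigma)$, then $\mathbb E\|y-\Sigma\xi\|^2=\mathrm{MSE}(\widehat\Sigma)$.

**Theorem 4 (Lower bound for matrix-vector methods).** *Let $k\ge1$, $K=(k+1)^2$ and $p>K$. Let $\Lambda$ be diagonal, with $K$ distinct entries in $(1,2]$ and all other entries equal to one. Let $\Sigma=O\Lambda O^T$ with $O$ Haar distributed, let the data be normal, and let $\xi\sim\mathcal N(0,I)$ be independent. For any $k$-query algorithms, which may depend on $\Lambda$ and $n$,*
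$$\liminf_{n\to\infty}\frac{\mathbb E\|y-\Sigma\xi\|^2}{\mathrm{MSE}(S)}\ge1-\frac{8K}p,\qquad\text{whereas}\qquad\limsup_{n\to\infty}\frac{\mathrm{MSE}(\Sigma^*)}{\mathrm{MSE}(S)}\le\frac{8K}p.$$

*Proof:* We reduce to block Krylov spaces, following an idea of Chewi et al. [21]. Let $\mathcal V_j$ be the span of $\xi$ and the first $j$ queries and responses. Condition on these vectors and on the algorithm's random seed. The law of $(S,\Sigma)$ is then invariant under conjugation by orthogonal maps that fix $\mathcal V_j$ pointwise. This follows by induction, since each new response is an equivariant function of $S$ under the maps that also fix the new query.

Before query $j+1$, draw such a map $U$ uniformly. Run the rest of the algorithm against $U^TSU$, and multiply its output by $U$. By invariance, this leaves the risk unchanged. The component of the actual query orthogonal to $\mathcal V_j$, if nonzero, now has a uniform direction. We may generate that direction by projecting a fresh standard normal vector $g_{j+1}$.

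Make this change for $j=0,\dots,k-1$ in turn, and put $g_0=\xi$. By induction,
$$\mathcal V_k\subseteq\mathcal K(S):=\operatorname{span}\{S^ig_j:0\le i,j\le k\},$$
and the vectors $g_j$ are independent of $(S,\Sigma)$. Invariance also shows that the conditional mean of $\Sigma\xi$ after the last query lies in $\mathcal V_k$. Let $P_S$ project onto $\mathcal K(S)$. Since $S\xi\in\mathcal K(S)$,
$$\mathbb E\|y-\Sigma\xi\|^2\ge\mathbb E\|(I-P_S)\Delta\xi\|^2=\mathrm{MSE}(S)-\mathbb E\|P_S\Delta\xi\|^2.$$

The $K$ vectors $\Sigma^ig_j$ are almost surely linearly independent. To see this, it suffices to exhibit one such choice of the $g_j$. Split $K$ eigenvectors with distinct eigenvalues into $k+1$ equal groups, let $g_j$ be the sum over group $j$, and use Vandermonde determinants.

It follows that $P_S\to P_\Sigma$ in probability as $n\to\infty$. The variables $n\|\Delta\xi\|^2$ are uniformly integrable, so
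$$\lim_{n\to\infty}n\,\mathbb E\|P_S\Delta\xi\|^2=\mathbb E\big[(\xi^T\Sigma\xi)\operatorname{tr}(P_\Sigma\Sigma)+\|P_\Sigma\Sigma\xi\|^2\big]\le4Kp+4p\le8Kp.$$
Since $n\,\mathrm{MSE}(S)\ge p^2$, the first bound follows.

For the second, choose a smooth Lipschitz function $f$ that equals one near $1$ and equals the identity near the other eigenvalues. The derivative of $A\mapsto f(A)$ at $\Sigma$ deletes the block of the repeated eigenvalue and keeps all other entries. By the delta method and uniform integrability, $n\,\mathrm{MSE}(f(S))$ converges to the sum of $(1+\mathbf 1_{i=j})\Lambda_{ii}\Lambda_{jj}$ over the entries kept. This sum is at most $8Kp$, and the oracle does at least as well. $\square$

In this example $r\ge p/2$, so Theorem 1 applies once $p\ge C\varepsilon^{-C}$. Take $k+1\le\sqrt{\varepsilon p/8}$. As $n\to\infty$, every $k$-query algorithm retains at least a fraction $1-\varepsilon$ of the error of the sample covariance. The wave estimator retains at most a fraction $2\varepsilon$.

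## VII. Summary

We have shown that the error of the best eigenvalue shrinkage can be attained, up to any fixed fraction of the sample covariance's error, in time proportional to the size of the data. The guarantee holds for every aspect ratio and every covariance of large effective rank. It follows from approximating the oracle by a wave filter of bounded duration and applying that filter with $O(n)$ rank-one kicks. Methods that use only products with the sample covariance need at least order $\sqrt p$ of them to give the same guarantee. The best dependence on $\varepsilon$, and a linear-time version that is exactly positive semidefinite, are left open.
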